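# Optimal detection and estimation of multiple distributional changes in sparsely observed functional data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax rates for detecting and locating general distributional changes in a sequence of $n$ curves, each recorded at only $m$ random points. The law of the measurement errors is unknown and may vary from curve to curve. A change is measured by the Gaussian-kernel maximum mean discrepancy (MMD) between the laws of the unobserved curves. Suppose that the curves have Sobolev smoothness $\beta$, and that the changes have size at least $\kappa$ and are at least $\Delta$ apart. Then order $\log(1/\kappa)$ points per curve are necessary and sufficient for identifiability. Above this threshold, the problem is governed by
$$r=\frac1{\kappa^{2}}+\frac{1}{m^2\kappa^{2+1/(2\beta)}}+\frac{1}{\Delta m^2\kappa^{4+1/\beta}}.$$
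The number $K_0$ of changepoints can be recovered if and only if $\Delta\gtrsim r\log(n/\Delta)$, and the optimal simultaneous localization error is of order $r\log(2K_0)$. The bounds match up to constants, and $K_0$ may grow with $n$. The middle term of $r$ is absent for changes in the mean, so distributional changes can be strictly harder to find.

## 1 Introduction

Changepoint analysis asks when the mechanism behind a time-ordered sample has changed. For functional data, a change may affect the mean, the covariance or any other feature of the law. The curves are usually seen only through a few noisy measurements. The measurement process may itself drift, and such a drift should not be reported as a change in the curves.

For fully observed curves, changes in the mean were studied by Berkes et al. (2009) and Aue et al. (2018), among others. General changes can be found with energy distances (Matteson and James, 2014; Boniece et al., 2025) or kernels (Garreau and Arlot, 2018; Arlot et al., 2019). Our starting point is Chakrabarty, Chakraborty and De (2025). They segment functional data with the MMD, with the number of changepoints unknown (unsupervised), known (supervised) or bounded, and prove consistency results for fixed distributions. They report that performance deteriorates on very sparse grids, and leave sparse and irregular sampling open.

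For sparsely observed curves, changepoint theory has concentrated on the first two moments. Madrid Padilla et al. (2022) and Cai and Hu (2024) obtain localization rates for the mean under temporal dependence, and Xue et al. (2024) treat the covariance of fragmented curves. For the whole law, the closest work concerns two-sample testing. Wynne and Duncan (2022) apply the MMD to reconstructed curves, which requires accurate reconstructions. Zhu and Wang (2023) explain why equality of laws cannot be tested from sparse data, and test the marginal laws instead. By contrast, optimal detection and localization of many changes are well understood for scalar means (Wang et al., 2020; Verzelen et al., 2023).

This paper gives the corresponding theory for the whole law of a sparsely observed curve. Its contributions are as follows.

1. From logarithmically many points on one curve, we build a surrogate for its kernel embedding. The expectation of the surrogate does not depend on the error law (Theorem 2.1). The logarithmic requirement is necessary (Theorem 4.1).
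2. We give an algorithm with exponential error bounds for detection and localization, although the errors need only have two conditional moments (Theorem 3.2).
3. We prove matching lower bounds, including the logarithmic factors. The localization bound holds even in the supervised scenario (Theorem 4.2).

Several ingredients have precedents. Unbiased estimation of a polynomial approximation, paired with moment matching, is used by Lepski et al. (1999) and, for binomial mixtures, by Tian et al. (2017). Hyperbolic truncation of U-statistics appears in Robins et al. (2008). Changing variables before truncating a Taylor series is classical; see Barvinok (2016). Our robust step draws on median-of-means arguments (Lugosi and Mendelson, 2019), resilience (Steinhardt et al., 2018) and estimation by pairwise tests (Birgé, 2006). The lower bounds use random-sign priors as in Ingster and Suslina (2003).

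Section 2 introduces the model and the surrogate embedding. Section 3 presents the algorithm, Section 4 the lower bounds, and Section 5 some final remarks. All theorems are proved in the Supplementary Material.

## 2 An Oracle Embedding and Its Estimation

Let $\phi_1\equiv1,\phi_2,\dots$ be the trigonometric basis of $L^2[0,1]$. Write $x_h=\langle x,\phi_h\rangle$ and $\|x\|_\beta^2=\sum_h h^{2\beta}x_h^2$. Fix $\beta,R>0$. Throughout, $c$ and $C$ are positive constants that depend only on $(\beta,R)$ and may change between occurrences.

Unit $i\in\{1,\dots,n\}$ has an unobserved curve $X_i\sim F_i$ and observed pairs $(T_{ij},Y_{ij})$, $j=1,\dots,m$.

**Assumption 1.** The units are independent. Unit $i$ carries a $\sigma$-field $\mathcal G_i$ for which $X_i$ and a variable $A_i\ge0$ are measurable. Given $\mathcal G_i$, its $m$ pairs are independent and each $T_{ij}$ is uniform on $[0,1]$. Moreover,
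$$\mathbb E(Y_{ij}\mid T_{ij},\mathcal G_i)=X_i(T_{ij}),\qquad \mathbb E(Y_{ij}^2\mid T_{ij},\mathcal G_i)\le A_i^2,$$
$$\|X_i\|_\beta\le A_i,\qquad \mathbb E e^{A_i^2/R^2}\le2 .$$

By Fernique's theorem this covers, for suitable $R$, any Gaussian process with bounded paths and finite $\beta$-norm, observed with independent centred errors of bounded variance. The error law may depend on $i$, $T_{ij}$ and $X_i$.

We use the kernel $k(x,y)=\exp(-\|x-y\|^2/2)$. Any other fixed bandwidth reduces to this one by rescaling. Let $\Gamma_1,\Gamma_2,\dots$ be independent standard normal variables on an auxiliary probability space, with expectation $\mathbb E_*$ and norms $\|\cdot\|_{L^p}$. Equip its complex $L^2$ space with the real inner product $\langle f,g\rangle=\operatorname{Re}\mathbb E_*f\bar g$, and put
$$\Phi(x)=\exp\Big(\mathrm i\sum_hx_h\Gamma_h\Big),\qquad \mu_F=\int\Phi\,dF .$$
Then $\langle\Phi(x),\Phi(y)\rangle=k(x,y)$, so $\mathrm{MMD}(F,F')=\|\mu_F-\mu_{F'}\|$.

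An oracle who saw the curves would look for changes in the mean of $\Phi(X_i)$. We replace $\Phi$ by a polynomial that can be estimated without bias. Set
$$\vartheta=1-e^{-4\pi R},\qquad \rho=\vartheta^{-1/2}>1,\qquad \psi(u)=-\frac{\log(1-\vartheta u)}{4\pi R}.$$
Thus $\psi(0)=0$, $\psi(1)=1$, and $|\operatorname{Im}\psi(u)|\le1/(8R)$ for complex $|u|\le\rho$. Fix an integer $h_0$ such that
$$(2/h_0)^\beta\max_{|u|\le\rho}|\psi(u)|\le1/(8R).$$
The *level* $\lambda(h)$ of a frequency $h$ is the least integer $l\ge0$ with $h\le h_02^l$. For a multi-index $\nu$, put $\lambda(\nu)=\sum_h\nu_h\lambda(h)$.

Let $D=2^L$, where $L$ is a positive even integer. Let $M=c_1L$, where $c_1$ is the least positive integer with $\rho^{c_1}\ge2^\beta$. Denote by $\psi_q$ the sum of the Taylor coefficients of $\psi^q$ of degrees $0,\dots,M$, so that $\psi_q=0$ for $q>M$. Define
$$P(x)=\sum_{\nu:\ \lambda(\nu)\le L}\psi_{|\nu|}\,\frac{(\mathrm i\Gamma)^\nu x^\nu}{\nu!}. \tag{1}$$
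This is a polynomial of degree at most $M$ in finitely many coordinates of $x$. The constraint $\lambda(\nu)\le L$ limits the *product* of the high frequencies in each monomial.

Put $V_{ij,h}=Y_{ij}\phi_h(T_{ij})$ and suppose that $m\ge M$. We obtain the surrogate $Z_i$ from (1) by replacing each monomial $x_{h_1}\cdots x_{h_q}$ with the average of $V_{ij_1,h_1}\cdots V_{ij_q,h_q}$ over all distinct $j_1,\dots,j_q\le m$.

**Theorem 2.1.** *Suppose that Assumption 1 holds and $m\ge C\log D$. Then:*

*(a) $\mathbb EZ_i=\int P\,dF_i$ and $\|\mathbb EZ_i-\mu_{F_i}\|\le CD^{-\beta}$;*

*(b) $\mathbb E\langle Z_i,f\rangle^2\le C(1+\sqrt D/m^2)\|f\|^2$ for every $f$;*

*(c) $\mathbb E\langle Z_i,Z_{i'}\rangle^2\le C(1+D/m^2)$ for $i\ne i'$.*

By (a), $\mathbb EZ_i$ is exactly constant between changepoints, whatever happens to the errors. The bound in (c) has the same order as the one for estimating the first $D$ Fourier coefficients of the curve alone. The cost of treating the whole law appears only in (b).

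## 3 Multiple Changepoint Detection: Unsupervised Scenario

For $0<\kappa\le1$ and a positive integer $\Delta\le n$, let $\mathcal P(\kappa,\Delta)$ consist of all models satisfying Assumption 1 with the following structure. There are $K_0\ge0$ and $0=\tau_0<\tau_1<\dots<\tau_{K_0+1}=n$ such that $F_i$ is constant on each $(\tau_{l-1},\tau_l]$, each such segment has length at least $\Delta$, and
$$\mathrm{MMD}(F_{\tau_l},F_{\tau_l+1})\ge\kappa\qquad(1\le l\le K_0).$$
Write $r=r_1+r_2+r_3$, where
$$r_1=\kappa^{-2},\qquad r_2=\frac{\kappa^{-2-1/(2\beta)}}{m^2},\qquad r_3=\frac{\kappa^{-4-1/\beta}}{\Delta m^2}.$$

The $Z_i$ may be heavy-tailed, so we need a robust estimate of an inner product of means. Consider two lists $\xi_1,\dots,\xi_J$ and $\xi'_1,\dots,\xi'_J$. Let $E$ be a set of at most $J/2$ of the $2J$ labels. Delete these entries, and let $Q_E$ be the inner product of the averages of the two remaining lists. Define
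$$\Psi=\min_{|E_1|\le J/4}\ \max_{|E_2|\le J/4}Q_{E_1\cup E_2}.$$

**Lemma 3.1.** *Let the $2J$ vectors be independent elements of a Euclidean space, with $\mathbb E\xi_a=\theta$ and $\mathbb E\xi'_a=\theta'$. Put $e_a=\xi_a-\theta$ and $e'_a=\xi'_a-\theta'$. Suppose that all their covariance matrices have operator norm at most $\sigma^2$, and that $\mathbb E\langle e_a,e'_{a'}\rangle^2\le J\sigma^4$ for all $a,a'$. Then*
$$\mathbb P\big\{|\Psi-\langle\theta,\theta'\rangle|>72\sigma(\sigma+\|\theta\|+\|\theta'\|)\big\}\le2e^{-J/32}.$$

The algorithm first screens blocks for a change. It then locates each change by pairwise comparisons.

---

**Algorithm SR: Screening and Refinement**

**Input:** The data and $\kappa,\Delta,\beta,R$.

1. Take the least admissible $D$ for which the bound in Theorem 2.1(a) is at most $\kappa/4$, and compute $Z_1,\dots,Z_n$. Put $b=\lfloor\Delta/7\rfloor$, $B_a=((a-1)b,ab]$ and $g=\lceil C_1r\rceil$, where $C_1$ is a large constant.
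2. For $2\le a<\lfloor n/b\rfloor$, take the differences $Z_{i+2b}-Z_i$, $i\in B_{a-1}$. Form $2J$ disjoint groups of size $g$, where $J=\lfloor b/(2g)\rfloor$, and use the group averages as the two lists. Flag $a$ if $\Psi>\kappa^2/8$.
3. Let $\widehat K$ be the number of runs of consecutive flagged indices. Carry out Steps 4 and 5 for the first index $a$ of each run.
4. Cut $B_{a-1}\cup B_a\cup B_{a+1}$ into consecutive cells of length $g$, the last possibly shorter. For cells $s<t$ with $J=t-s-1\ge1$, compute $\Psi$ from these lists:
   - the averages of $Z_{i+10b}-Z_i$ over $J$ disjoint groups of size $\lfloor b/J\rfloor$ in $B_{a-5}$;
   - the averages of $Z_i-(Z_{i-3b}+Z_{i+3b})/2$ over the cells $s+1,\dots,t-1$.

   Say that $s$ defeats $t$ if $\Psi>0$, and that $t$ defeats $s$ otherwise.
5. Put $\operatorname{rad}(s)=\max(\{1\}\cup\{|t-s|:t\text{ defeats }s\})$. Record the last point of a cell that minimizes $\operatorname{rad}$.

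**Output:** $\widehat K$ and the recorded points $\widehat\tau_1,\dots,\widehat\tau_{\widehat K}$.

---

**Theorem 3.2.** *Let $m\ge C\log(2/\kappa)$ and $\Delta\ge Cr$. For every model in $\mathcal P(\kappa,\Delta)$ there is an event $\mathcal E$ on which $\widehat K=K_0$, such that*
$$\mathbb P(\mathcal E^c)\le C\frac n\Delta e^{-c\Delta/r},\qquad \mathbb P\big(\mathcal E\cap\{|\widehat\tau_l-\tau_l|>t\}\big)\le Ce^{-ct/r}$$
*for all $t>0$ and $1\le l\le K_0$. In particular, let $0<\delta<1$ and*
$$\Delta\ge Cr\log\frac{2n}{\Delta\delta}. \tag{2}$$
*Then, with probability at least $1-\delta$, we have $\widehat K=K_0$ and $|\widehat\tau_l-\tau_l|\le Cr\log(2K_0/\delta)$ for all $l\le K_0$.*

**Remark 1.** The number $K_0$ can be recovered without knowing $\kappa$ or $\Delta$. For each power of two $\Delta'\le n$, run Steps 1 and 2 with the least $\kappa'\le1$ that satisfies $m\ge C\log(2/\kappa')$ and (2), if one exists. Report the largest number of disjoint flagged windows $B_{a-1}\cup B_a\cup B_{a+1}$.

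By the screening part of the proof of Theorem 3.2, scale $\Delta'$ errs with probability at most $\delta\Delta'/(2n)$. These bounds sum to at most $\delta$. Outside the error events, every flagged window contains a changepoint. If (2) holds with a larger constant, the scale $\Delta'\in(\Delta/2,\Delta]$ supplies $K_0$ disjoint flagged windows.

**Remark 2.** Suppose instead that the *mean function* jumps by at least $\kappa$ in $L^2$. Take $Z_i=(m^{-1}\sum_jV_{ij,h})_{h\le D}$. Given $\mathcal G_i$, this vector has mean of norm at most $A_i$ and covariance at most $(A_i^2/m)I_D$. It therefore has bias $O(D^{-\beta})$, satisfies Theorem 2.1(c), and satisfies (b) with the bound $C\|f\|^2$. The proof of Theorem 3.2 then applies with $r_1+r_3$ in place of $r$.

## 4 Lower Bounds: Unsupervised and Supervised Scenarios

We first ask how many points per curve are needed for a change to be visible at all.

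**Theorem 4.1.** *For every $m\ge1$ and each of the following cases, there are two laws of a unit with identically distributed observations whose curve laws $F,F'$ satisfy the stated bound.*

*(a) Under Assumption 1, $\mathrm{MMD}(F,F')\ge e^{-Cm}$.*

*(b) Under Assumption 1, with bounded curves and no measurement error, $\mathrm{MMD}(F,F')\ge(m+1)^{-Cm}$.*

*(c) With the random design replaced by the regular grid $T_{ij}=j/m$, $\mathrm{MMD}(F,F')\ge cm^{-\beta}$.*

By (a), a change of size $\kappa$ can be invisible for every $n$ when $m\le c\log(1/\kappa)$. By (b), removing the noise can lower this threshold by at most a factor of order $\log\log(1/\kappa)$. Part (c) shows that a common regular grid needs order $\kappa^{-1/\beta}$ points, exponentially more than a random grid.

**Theorem 4.2.** *There is $\kappa_0=\kappa_0(\beta,R)>0$ such that the following hold for all $\kappa\le\kappa_0$ and $m\ge1$.*

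*(a) If $n\ge4\Delta$ and $\Delta\le cr\log(n/\Delta)$, then every estimator $\widehat K$ satisfies*
$$\sup_{\mathcal P(\kappa,\Delta)}\mathbb P(\widehat K\ne K_0)\ge1/4 .$$

*(b) Let $K_0\ge1$ be known and $n\ge4K_0\Delta$. For every estimator, some model in $\mathcal P(\kappa,\Delta)$ with $K_0$ changepoints satisfies*
$$\mathbb P\Big(\max_l|\widehat\tau_l-\tau_l|\ge c\min\{\Delta,\ r\log(2K_0)\}\Big)\ge1/17 .$$

Theorems 3.2 and 4.2 match up to constants. When $m\ge C\log(2/\kappa)$, the detection boundary is
$$\Delta\asymp\frac{\ell}{\kappa^2}+\frac1{\kappa^{2+1/(2\beta)}}\Big(\frac{\sqrt\ell}{m}+\frac{\ell}{m^2}\Big),\qquad \ell=\log(n/\Delta).$$

Two consequences are worth noting. First, take $\Delta\asymp n$, as in Chakrabarty et al. (2025), and $m\ge C\log n$. The smallest detectable change then has order
$$n^{-1/2}+(nm)^{-2\beta/(4\beta+1)}.$$
Hence the rate for fully observed curves is attained exactly when $m\gtrsim n^{1/(4\beta)}$.

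Second, $r_2$ dominates when $m\ll\kappa^{-1/(4\beta)}$ and $\Delta\gg\kappa^{-2-1/(2\beta)}$. By Remark 2, distributional changes are strictly harder to locate than mean changes in this regime, and longer segments do not help. The least favourable change adds rapid random oscillations to the curves and removes the same variance from the errors.

## 5 Concluding Remarks

Sparse sampling and unknown noise affect the multiple changepoint problem only through the threshold $m\asymp\log(1/\kappa)$ and the quantity $r$. Above the threshold, the rates have the form familiar from a scalar Gaussian sequence with squared jump size $1/r$.

The upper bounds hold for any orthonormal basis. They also hold for known design densities $p_i$ that are uniformly bounded below, after replacing $Y_{ij}$ by $Y_{ij}/p_i(T_{ij})$. The lower bounds use the freedom that Assumption 1 leaves to the error law, and a known error law may permit better rates.

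Algorithm SR is designed to establish the rates. Its constants are large, direct evaluation of $\Psi$ takes time exponential in $J$, and we make no claim about its numerical performance. Temporal dependence, unknown design densities and adaptation to $\beta$ are not treated.

## Supplementary Material: Proofs of Mathematical Results

For a tuple $\mathbf h=(h_1,\dots,h_q)$, write $\Gamma_{\mathbf h}=\prod_a\Gamma_{h_a}$ and $\lambda(\mathbf h)=\sum_a\lambda(h_a)$. We use the following standard facts.

**(F1)** (Janson, 1997, Chapters 3 and 5.) Wick's formula writes $\Gamma_{\mathbf h}$ as a sum over partial pairings of $\{1,\dots,q\}$. The term of a pairing is the indicator that paired indices are equal, times the Wick product of the unpaired variables. Also, for a finitely supported complex array $(z_{\mathbf h})$ on $\mathbb N^q$, the Wick products satisfy
$$\Big\|\sum z_{\mathbf h}:\!\Gamma_{\mathbf h}\!:\Big\|_{L^4}^2\le3^qq!\sum|z_{\mathbf h}|^2 .$$

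**(F2)** (Symmetrization and contraction; Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12.) For independent integrable vectors $e_a$, independent random signs $\varepsilon_a$ and a bounded set $\mathcal U$,
$$\mathbb E\sup_{u\in\mathcal U}\sum_a|\langle u,e_a\rangle|\le\sup_{u\in\mathcal U}\sum_a\mathbb E|\langle u,e_a\rangle|+4\,\mathbb E\sup_{u\in\mathcal U}\Big|\Big\langle u,\sum_a\varepsilon_ae_a\Big\rangle\Big| .$$

**(F3)** (Talagrand, 1995, Proposition 2.1.1.) In a product of $N$ probability spaces, the Hamming distance to a set $\mathcal A$ is at least $t$ with probability at most $e^{-t^2/N}/\mathbb P(\mathcal A)$.

**(F4)** (See Tsybakov, 2009, Section 2.4.) We have $2\,\mathrm{TV}^2\le\mathrm{KL}\le\log(1+\chi^2)$. The two error probabilities of any test sum to at least $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$. Also $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, by Cauchy–Schwarz.

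### Proof of Theorem 2.1

Let $N_p(t)=\#\{\mathbf h\in\mathbb N^p:\lambda(\mathbf h)\le t\}$, with $N_0(t)=1$. At most $h_02^l$ frequencies have level $l$. Hence, for integers $p\ge1$ and $t\ge0$,
$$N_p(t)\le h_0^p\sum_{l=0}^t2^l\binom{l+p-1}{p-1}\le2^{t+1}h_0^p\,\frac{(t+p)^{p-1}}{(p-1)!}. \tag{3}$$

**Lemma S1.** *For $G\in L^{4/3}$ and integers $q,t\ge0$,*
$$\sum_{\mathbf h\in\mathbb N^q:\ \lambda(\mathbf h)\le2t}|\mathbb E_*(G\Gamma_{\mathbf h})|^2\le4^qq!\,\|G\|_{L^{4/3}}^2\sum_{p\le q/2}N_p(t).$$

*Proof.* Assume $\|G\|_{L^{4/3}}=1$. By (F1), Hölder's inequality and duality in $\ell^2$,
$$\sum_{\mathbf h\in\mathbb N^s}|\mathbb E_*(G:\!\Gamma_{\mathbf h}\!:)|^2\le3^ss! .$$
Expand $\Gamma_{\mathbf h}$ by Wick's formula. Fix a pairing with $p$ pairs and $s=q-2p$ unpaired positions. The common values of the pairs have total level at most $t$, because each is counted twice in $\lambda(\mathbf h)$. This pairing therefore contributes an array with squared $\ell^2$ norm at most $N_p(t)3^ss!$.

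There are $q!/(2^pp!\,s!)$ such pairings, and
$$\Big(\frac{q!}{2^pp!\,s!}\Big)^2s!=q!\binom qs\binom{2p}p4^{-p}\le q!\binom qs .$$
By the triangle inequality, the whole array has norm at most
$$\sqrt{q!}\sum_{p\le q/2}\Big\{\binom q{q-2p}3^{q-2p}N_p(t)\Big\}^{1/2}.$$
Cauchy–Schwarz and $\sum_s\binom qs3^s=4^q$ finish the proof. ∎

**Step 1: approximation.** Fix a real $x$ with $\|x\|_\beta<\infty$. For complex $|u|\le\rho$ and $|\zeta|<2^\beta$, define a complex sequence $y=y(u,\zeta)$ by
$$y_h=\psi(u)\zeta^{\lambda(h)}x_h .$$
For $h>h_0$ we have $|\zeta|^{\lambda(h)}\le(2h/h_0)^\beta$. Treating $h\le h_0$ and $h>h_0$ separately gives $\|\operatorname{Im}y\|\le\|x\|_\beta/(4R)$. The map $(u,\zeta)\mapsto\Phi(y)$ is analytic with values in $L^4$, and
$$\|\Phi(y)\|_{L^4}=e^{2\|\operatorname{Im}y\|^2}\le W(x):=e^{\|x\|_\beta^2/(8R^2)} .$$

Let $[u^a\zeta^l]$ denote extraction of a Taylor coefficient. Cauchy's estimates give, for $s\ge0$,
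$$\big\|[u^a\zeta^l]\,\psi(u)^s\Phi(y)\big\|_{L^4}\le C^s\rho^{-a}2^{-\beta l}W(x). \tag{4}$$
Since $y(1,1)=x$, the coefficients of $\Phi(y)$ sum to $\Phi(x)$. Expanding the exponential shows that those with $a\le M$ and $l\le L$ sum to $P(x)$. Thus
$$\|P(x)-\Phi(x)\|\le C(\rho^{-M}+2^{-\beta L})W(x)\le CD^{-\beta}W(x).$$
Conditional independence and $\mathbb E(V_{ij,h}\mid\mathcal G_i)=\langle X_i,\phi_h\rangle$ give $\mathbb E(Z_i\mid\mathcal G_i)=P(X_i)$. As $\mathbb EW(X_i)\le2$, part (a) follows.

Differentiating (1) with respect to $x_{h_1},\dots,x_{h_s}$ gives
$$\partial_{\mathbf h}P(x)=\Gamma_{\mathbf h}\sum_{0\le l\le L-\lambda(\mathbf h)}G_{s,l}(x),\qquad G_{s,l}(x)=\mathrm i^s\sum_{a\le M}[u^a\zeta^l]\,\psi(u)^s\Phi(y). \tag{5}$$
The variable $G_{s,l}(x)$ does not depend on $\mathbf h$. By (4),
$$\sum_{l\ge0}\|G_{s,l}(x)\|_{L^4}\le C^{s+1}W(x). \tag{6}$$

**Step 2: orthogonal decomposition.** Drop the index $i$ and keep only the finitely many coordinates that occur in $P$. Put $U_j=V_j-X$. Given $\mathcal G$, these vectors are independent and centred. Their covariances are at most $A^2I$, because
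$$\mathbb E\Big\{\Big(\sum_hz_hV_{j,h}\Big)^2\,\Big|\,\mathcal G\Big\}\le A^2\int_0^1\Big(\sum_hz_h\phi_h\Big)^2=A^2\sum_hz_h^2 .$$

Write $(m)_s=m!/(m-s)!$. Substituting $V_j=X+U_j$ gives the Hoeffding decomposition
$$Z=\sum_{s=0}^M\frac1{(m)_s}\sum_{j_1<\dots<j_s}\ \sum_{\mathbf h\in\mathbb N^s}\partial_{\mathbf h}P(X)\,U_{j_1,h_1}\cdots U_{j_s,h_s}. \tag{7}$$
For the homogeneous part of degree $q$, this follows from multilinearity and $\binom{m-s}{q-s}/\binom mq=(q)_s/(m)_s$.

Terms with different sets $\{j_1,\dots,j_s\}$ are conditionally orthogonal. The covariance of $U_{j_1}\otimes\dots\otimes U_{j_s}$ is at most $A^{2s}I$. So every $\mathcal G$-measurable complex array $\Lambda$ satisfies
$$\mathbb E\Big(\Big|\sum_{\mathbf h}\Lambda_{\mathbf h}U_{j_1,h_1}\cdots U_{j_s,h_s}\Big|^2\,\Big|\,\mathcal G\Big)\le A^{2s}\sum_{\mathbf h}|\Lambda_{\mathbf h}|^2. \tag{8}$$
We may assume $m\ge2M$. Then $\binom ms/(m)_s^2\le(2/m)^s/s!$ for $s\le M$.

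**Step 3: conditional moments.** For (b), let $\|f\|=1$ and $\Lambda_{\mathbf h}=\mathbb E_*\{\bar f\,\partial_{\mathbf h}P(X)\}$. Use (5), and apply Lemma S1 for each $l$ with $t=L/2$ and $G=\bar fG_{s,l}$. Hölder's inequality gives $\|G\|_{L^{4/3}}\le\|G_{s,l}\|_{L^4}$. The triangle inequality over $l$ and (6) give
$$\sum_{\mathbf h\in\mathbb N^s}|\Lambda_{\mathbf h}|^2\le C^{s+1}s!\,W(X)^2\sum_{p\le s/2}N_p(L/2).$$
By (7) and (8),
$$\mathbb E(\langle Z,f\rangle^2\mid\mathcal G)\le CW(X)^2\sum_{s\le M}\Big(\frac{CA^2}m\Big)^s\sum_{p\le s/2}N_p(L/2). \tag{9}$$

For (c), let primes refer to a second unit and put $\bar A=\max(A,A')$. Insert (7) for both factors of $\mathbb E_*(Z\overline{Z'})$. The terms, indexed by pairs of subsets, are again conditionally orthogonal. For subsets of sizes $s$ and $s'$, the coefficient array is
$$\Lambda_{\mathbf h,\mathbf h'}=\mathbb E_*\big\{\partial_{\mathbf h}P(X)\,\overline{\partial_{\mathbf h'}P(X')}\big\}.$$
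It has order $q=s+s'$ and vanishes unless $\lambda(\mathbf h)+\lambda(\mathbf h')\le2L$. Apply Lemma S1 with $t=L$ and $G=G_{s,l}(X)\overline{G_{s',l'}(X')}$, and sum the norms over $l,l'$ by (6). This gives
$$\sum_{\mathbf h,\mathbf h'}|\Lambda_{\mathbf h,\mathbf h'}|^2\le C^{q+1}q!\,W(X)^2W(X')^2\sum_{p\le q/2}N_p(L).$$
Since $\sum_{s+s'=q}q!/(s!\,s'!)=2^q$, we obtain
$$\mathbb E(\langle Z,Z'\rangle^2\mid\mathcal G,\mathcal G')\le Ce^{\bar A^2/(2R^2)}\sum_{q\le2M}\Big(\frac{C\bar A^2}m\Big)^q\sum_{p\le q/2}N_p(L). \tag{10}$$

**Step 4: summation.** We have $\bar A^{2q}\le(2R^2)^qq!\,e^{\bar A^2/(2R^2)}$ and $\mathbb Ee^{\bar A^2/R^2}\le4$. The expectations of (9) and (10) are therefore at most
$$C\sum_{q\le2M}(C/m)^qq!\sum_{p\le q/2}N_p(t), \tag{11}$$
with $t=L/2$ and $t=L$, respectively.

For $p=0$, use $q!\le(2M)^q$. For $1\le p\le q/2$, the ratio $q!/(p-1)!$ is a product of $q-p+1\ge2$ factors, each at most $q$. It is thus at most $q^2(2M)^{q-p-1}$. As $t+p\le2M$, inequality (3) gives
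$$q!\,N_p(t)\le2^{t+1}h_0^pq^2(2M)^{q-2}.$$
Hence (11) is at most
$$C\sum_{q\ge0}(CM/m)^q+C\frac{2^t}{m^2}\sum_{q\ge2}(CM/m)^{q-2}.$$
This is at most $C(1+2^t/m^2)$ once $m$ exceeds a large enough multiple of $M\asymp\log D$. Parts (b) and (c) follow. ∎

### Proof of Lemma 3.1

Let $\mathcal U=\{\sum_az_ae_a:z\in[-1,1]^J\}$, and define
$$\Xi=\frac2J\sum_a|\langle e_a,\theta'\rangle|+\frac2J\sum_a|\langle\theta,e'_a\rangle|+\frac4{J^2}\sup_{u\in\mathcal U}\sum_a|\langle u,e'_a\rangle| .$$
If $|E|\le J/2$, each list keeps at least $J/2$ entries. Hence $|Q_E-\langle\theta,\theta'\rangle|\le\Xi$.

To bound the supremum, apply (F2) to the $e'_a$, conditionally on the $e_a$. The second term of (F2) has expectation
$$4\sum_a\mathbb E\Big|\Big\langle e_a,\sum_{a'}\varepsilon_{a'}e'_{a'}\Big\rangle\Big|\le4J(J\cdot J\sigma^4)^{1/2}=4J^2\sigma^2 .$$
Let $S$ be the average covariance of the $e'_a$. By Cauchy–Schwarz, the first term of (F2) is at most
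$$J\sup_{u\in\mathcal U}\|S^{1/2}u\|=J\sup_{\|f\|\le1}\sum_a|\langle S^{1/2}f,e_a\rangle| .$$
We have $\|S^{1/2}\|\le\sigma$ and $\mathbb E\|S^{1/2}e_a\|^2\le J\sigma^4$. A second use of (F2) therefore bounds the expectation of this term by $J(J\sigma^2+4J\sigma^2)$. Altogether,
$$\mathbb E\Xi\le2\sigma(\|\theta\|+\|\theta'\|)+36\sigma^2 .$$

Put $\epsilon=72\sigma(\sigma+\|\theta\|+\|\theta'\|)$. By Markov's inequality, the set $\mathcal A$ of configurations with $\Xi\le\epsilon$ has probability at least $1/2$. Apply (F3) with $N=2J$ and $t=J/4$. With probability at least $1-2e^{-J/32}$, the observed configuration agrees with a member of $\mathcal A$ outside a set $E_0$ of at most $J/4$ labels.

On this event, $|Q_E-\langle\theta,\theta'\rangle|\le\epsilon$ whenever $E\supseteq E_0$ and $|E|\le J/2$, because $Q_E$ is the same for the two configurations. The lemma follows from
$$\min_{E_1}Q_{E_1\cup E_0}\le\Psi\le\max_{E_2}Q_{E_0\cup E_2}.\qquad∎$$

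### Proof of Theorem 3.2

The choice in Step 1 gives $D\le C\kappa^{-1/\beta}$, so Theorem 2.1 applies. The $Z_i$ are independent and lie in a fixed finite-dimensional space. Their means are constant on each segment and jump by at least $\kappa/2$ in norm at each changepoint. Put
$$v=C(1+\kappa^{-1/(2\beta)}/m^2),\qquad w^2=C(1+\kappa^{-1/\beta}/m^2).$$
Centring decreases second-moment matrices in the positive semidefinite order. So the centred $Z_i$ satisfy (b) and (c) of Theorem 2.1 with bounds $v\|f\|^2$ and $w^2$.

Let $\sigma=\kappa/2000$. Since $\Delta\ge\kappa^{-2}$, we have $v/\kappa^2+w^2/(\Delta\kappa^4)\le Cr$. Choose first $C_1$, and then the constant in $\Delta\ge Cr$, large enough that
$$g\ge3,\qquad b\ge2g,\qquad \frac{12v}g\le\sigma^2,\qquad\frac{16w^2}{bg}\le\sigma^4. \tag{12}$$

Every contrast in Steps 2 and 4 has coefficients whose squares sum to at most 2. No $Z_i$ is used twice in one evaluation of $\Psi$. Suppose that the two lists average $n_1$ and $n_2$ contrasts per entry. Their covariances then have norm at most $2v/\min(n_1,n_2)$, and their centred cross moments are at most $4w^2/(n_1n_2)$.

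- In Step 2, $n_1=n_2=g$ and $J\ge b/(4g)$.
- In Step 4, $J\le3b/g\le b$, so $n_1\ge b/(2J)\ge g/6$, while $n_2=g$.

In both cases (12) gives the moment conditions of Lemma 3.1. The error bound of that lemma is below $\kappa^2/8$ when $\theta=\theta'=0$. It is below $\|\theta\|^2/4$ when $\|\theta\|\ge\kappa/2$ and $\|\theta'\|\le\|\theta\|$.

**Screening.** Define $a_l$ by $\tau_l\in B_{a_l}$. Successive $a_l$ differ by at least 7. If $|a-a_l|\ge2$ for all $l$, both lists in Step 2 have mean zero. If $a=a_l$, both have as their mean the jump $\theta$ of $\mathbb EZ_i$ at $\tau_l$, and $\frac34\|\theta\|^2>\kappa^2/8$.

Let $\mathcal E$ be the event that no index of the first kind is flagged and every $a_l$ is flagged. By Lemma 3.1,
$$\mathbb P(\mathcal E^c)\le2(n/b)e^{-b/(128g)}\le C(n/\Delta)e^{-c\Delta/r}.$$
On $\mathcal E$ there are exactly $K_0$ runs, and the $l$th starts at $a_l-1$ or $a_l$.

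**Refinement.** Fix $l$ and a *deterministic* $a\in\{a_l-1,a_l\}$. Since $\Delta\ge7b$, the blocks $B_{a-5},\dots,B_{a-2}$ lie in the segment before the change. The blocks $B_{a+2},\dots,B_{a+5}$ lie in the segment after it. So the first list in Step 4 has mean $\theta$.

Let $s^*$ be the cell containing $\tau_l$. Entries of the second list have mean $-\theta/2$ for cells before $s^*$, and mean $\theta/2$ for cells after $s^*$. By Lemma 3.1, a cell at distance $J+1$ from $s^*$ defeats $s^*$ with probability at most $2e^{-J/32}$. Hence, for integers $u\ge1$,
$$\mathbb P\{\operatorname{rad}(s^*)>u\}\le4\sum_{J\ge u}e^{-J/32}\le Ce^{-u/32}.$$

Any two cells satisfy $|s-t|\le\max\{\operatorname{rad}(s),\operatorname{rad}(t)\}$. The selected cell is therefore within $\operatorname{rad}(s^*)$ of $s^*$, and the recorded point is within $g\{\operatorname{rad}(s^*)+1\}$ of $\tau_l$. Since $g\le Cr$, a union bound over the two values of $a$ proves the tail bound. A further union bound over $l$ proves the last assertion. ∎

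### Proof of Theorem 4.1

**(a)** Put $N=m+1$. Let $\omega$ be uniform on $\{-1,1\}^N$, conditioned on $\prod_l\omega_l=1$ under the first law and on $\prod_l\omega_l=-1$ under the second. Put $z=N^{-1/2}\sum_l\omega_l$, so that $|z|\le\sqrt N$.

With probability $p=e^{-N/R^2}$, set $X\equiv z$ and $A=\sqrt N$, and let the $Y_j\in\{\pm\sqrt N\}$ be conditionally independent with mean $z$. Otherwise set $X$, $A$ and all $Y_j$ to zero. Assumption 1 holds.

Any $m$ of the signs are independent and uniform under both laws, so the first $m$ moments of $z$ agree. The conditional probability of any response vector is a polynomial in $z$ of degree at most $m$. The observations thus have the same law. On the other hand, $\mu_F-\mu_{F'}=2p\,\mathrm i^N\sin^N(\Gamma_1/\sqrt N)$. Hence
$$\mathrm{MMD}^2(F,F')\ge4p^2(\sin1)^{2N}\,\mathbb P_*(\sqrt N\le\Gamma_1\le2\sqrt N)\ge e^{-Cm}.$$

**A family of curves.** Fix a smooth $\varphi$ with compact support in $(0,1)$ and $\|\varphi\|=1$. For $\omega\in\{-1,1\}^N$ and $0<\alpha\le1$, put
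$$x_\omega(t)=\alpha\sum_{l=1}^N\omega_l\,\varphi(Nt-l+1),\qquad\text{so that}\qquad\langle x_\omega,x_{\omega'}\rangle=\frac{\alpha^2}N\sum_l\omega_l\omega'_l .$$
For the integer $q=\lceil\beta\rceil$, Parseval's identity gives $\|x_\omega\|_q\le C\alpha N^q$. Hölder's inequality gives $\|x\|_\beta\le\|x\|^{1-\beta/q}\|x\|_q^{\beta/q}$. With $B=R\sqrt{\log2}$, it follows that
$$\max(\|x_\omega\|_\beta,\|x_\omega\|_\infty)\le B\quad\text{whenever }\alpha N^\beta\le c. \tag{13}$$
Such curves are admissible with $A\equiv B$.

**(b)** Take $N=m+1$, $\alpha=cN^{-\beta}$ and $X=x_\omega$, with the two parity laws from (a). The $m$ evaluations involve at most $m$ signs, so they have the same law. The kernel factorizes over the bumps, which gives
$$\mathrm{MMD}^2(F,F')=4\Big(\frac{1-e^{-2\alpha^2/N}}2\Big)^N\ge(m+1)^{-Cm}.$$

**(c)** Take $N=m$, $\alpha=cm^{-\beta}$ and no measurement error. The curve $x_\omega$ vanishes on the grid, while
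$$\mathrm{MMD}^2(\delta_0,\delta_{x_\omega})=2(1-e^{-\alpha^2/2})\ge\alpha^2/2. \tag{14}$$
∎

### Proof of Theorem 4.2

For each $j\in\{1,2,3\}$ we construct a baseline law $Q$ for the observations of one unit, alternatives $Q_\omega$, and a prior on $\omega$. The curve law of each alternative is at MMD at least $\kappa$ from that of the baseline. Write $Q^{(t)}=\mathbb E_\omega Q_\omega^{\otimes t}$. We shall show that
$$1+\chi^2\big(Q^{(\Delta)},Q^{\otimes\Delta}\big)\le e^{C\Delta/r_j}, \tag{15}$$
$$\mathrm{KL}\big(Q^{(d+\Delta)},\,Q^{\otimes d}\otimes Q^{(\Delta)}\big)\le Cd/r_j\qquad(1\le d\le\Delta). \tag{16}$$
When there is a single alternative $Q'$, both follow from $1+\chi^2(Q',Q)\le e^{C/r_j}$.

In every construction, $A\equiv B$ and the responses take the values $\pm B$ with conditional mean $X(T)$. Relative to the curve $0$, one pair from the curve $x$ has density $p_x=1+Yx(T)/B^2$, and
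$$\mathbb E_0\,p_xp_{x'}=1+\langle x,x'\rangle/B^2 .$$
For small $\alpha$, take $N=\lfloor c\alpha^{-1/\beta}\rfloor\ge1$ so that (13) holds, and put $\epsilon=\alpha^2/B^2\le1$. Suppose that $t$ pairs share one curve $x_\omega$, with $\omega$ uniform. Their divergence from $t$ pairs of the zero curve satisfies
$$1+\chi^2=\mathbb E_{\omega,\omega'}\Big(1+\frac\epsilon N\sum_l\omega_l\omega'_l\Big)^t\le\cosh^N(t\epsilon/N)\le e^{t^2\epsilon^2/(2N)}. \tag{17}$$

**Construction 1.** The baseline gives probability $1/2$ to each of the constant curves $0$ and $B$. The single alternative moves mass $\kappa/\mathrm{MMD}(\delta_0,\delta_B)$ from one to the other. The MMD is $\kappa$, and $\chi^2\le C\kappa^2$ by data processing.

**Construction 2.** The baseline is $\delta_0$. The single alternative $F'$ is the law of $x_\omega$ with $\alpha^2=4\kappa$, so each unit draws fresh signs. Then
$$\mathrm{MMD}(\delta_0,F')\ge\langle\mu_{\delta_0}-\mu_{F'},\Phi(0)\rangle=1-e^{-\alpha^2/2}\ge\kappa .$$
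With $t=m$, the exponent in (17) is at most $Cm^2\kappa^{2+1/(2\beta)}=C/r_2$.

**Construction 3.** The baseline is $\delta_0$. The alternatives are $\delta_{x_\omega}$ with $\alpha=2\kappa$, under the uniform prior. By (14), the MMD is at least $\kappa$. Taking $t=m\Delta$ in (17) gives (15).

To prove (16), let $\mathcal D$ be the observations of the last $\Delta$ units. They have the same law under both hypotheses. The likelihood factorizes over the bumps, so the signs are independent given $\mathcal D$. Denote their posterior means by $\pi_l$. Pinsker's inequality and the standard bound on mutual information give
$$\tfrac12\,\mathbb E\sum_l\pi_l^2\le I(\omega;\mathcal D)\le\mathbb E_\omega\mathrm{KL}(Q_\omega^{\otimes\Delta},Q^{\otimes\Delta})\le m\Delta\epsilon .$$

Put $z=md\epsilon/N$. Repeating (17) under the posterior, the conditional divergence for the first $d$ units satisfies
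$$1+\chi^2\le\prod_l(\cosh z+\pi_l^2\sinh z)\le\exp\Big(\frac{Nz^2}2+z\sum_l\pi_l^2\Big).$$
By the chain rule and (F4), the left side of (16) is at most
$$\frac{Nz^2}2+2zm\Delta\epsilon\le\frac{3m^2d\Delta\epsilon^2}N\le\frac{Cd}{r_3}.$$

From now on use a construction with $r_j\ge r/3$. Then (15) and (16) hold with $r$ in place of $r_j$.

**(a)** Let $H=\lfloor n/\Delta\rfloor-2$. Then $H\ge2$ and $n/\Delta\le H^3$. Choose one of the windows $(l\Delta,(l+1)\Delta]$, $1\le l\le H$, uniformly at random. Use $Q^{(\Delta)}$ on it and the baseline elsewhere. This is a mixture of models in $\mathcal P(\kappa,\Delta)$ with $K_0=2$.

Under $Q^{\otimes n}$, which has $K_0=0$, the likelihood ratios of the windows are independent with mean one. The mixture therefore has $\chi^2\le e^{C\Delta/r}/H$. This is at most 1 when $c$ is small. Hence $\mathrm{TV}\le1/2$, and (F4) proves (a).

**(b)** Put $H=\lceil K_0/2\rceil$ and $d=\min\{\Delta,\lfloor c'r\log(2K_0)\rfloor\}$. Choose $c'$ so small that (16) is at most $\log(2K_0)$. Then choose $\kappa_0$ so small that $d\ge1$.

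Take $H$ consecutive periods of length $3\Delta$. Let them end at $n$ if $K_0$ is odd, and at $n-\Delta$ if $K_0$ is even. They fit because $n\ge4K_0\Delta$. Independently for each period $l$, draw a uniform bit $\eta_l\in\{0,1\}$ and a parameter $\omega$ from the prior. Use $Q_\omega$ on the last $\Delta+d\eta_l$ units of that period. Use the baseline everywhere else. Each resulting model lies in $\mathcal P(\kappa,\Delta)$ and has exactly $K_0$ changepoints.

By (16) and (F4), the Bayes error for each bit is at least $1/(8K_0)$. The periods are independent, so the best probability of recovering all bits is the product of the individual best probabilities. It is at most
$$\Big(1-\frac1{8K_0}\Big)^{K_0/2}\le e^{-1/16}\le\frac{16}{17}.$$
An estimator with $\max_l|\widehat\tau_l-\tau_l|<d/2$ recovers all the bits. Hence, for some model in the mixture, the maximal error is at least $d/2$ with probability at least $1/17$. Since $d/2\ge c\min\{\Delta,r\log(2K_0)\}$, part (b) follows. ∎
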